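\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage[T1]{fontenc}
\usepackage{lmodern}
\usepackage{amsmath,amssymb,amsthm,mathtools}
\usepackage[colorlinks=true,linkcolor=blue,citecolor=blue,urlcolor=blue]{hyperref}
\numberwithin{equation}{section}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\theoremstyle{remark}
\newtheorem{remark}[theorem]{Remark}
\DeclareMathOperator{\Tr}{Tr}
\newcommand{\E}{\mathbb E}
\newcommand{\cE}{\mathcal E}
\newcommand{\ket}[1]{|#1\rangle}
\newcommand{\proj}[1]{|#1\rangle\!\langle#1|}
\newcommand{\fb}{\mathrm{fb}}
\newcommand{\succp}{P_{\mathrm{succ}}}

\title{A short proof of the exact success probability for the quantum
erasure channel with classical feedback}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We give a short proof of a theorem of Wilde. Suppose that one of $M$
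equiprobable classical messages is sent through $n$ uses of a
$d$-dimensional quantum erasure channel, with noiseless classical feedback
and no initial entanglement. The theorem states that the optimal success
probability is $\E[\min\{1,d^K/M\}]$, where $K$ counts the unerased uses.
Our converse covers all adaptive protocols with quantum memories, but it
examines only the first transmission. The pure state that the sender
prepares for that transmission lies in the span of $d$ orthonormal product
vectors, whose transmitted factors do not depend on the message. The
transmission can therefore be removed at the cost of a factor $d$ in success
probability, and induction finishes the argument. We also prove
achievability and, when an initial random seed may be sent over the feedback
link, the maximum-error form of the theorem.
\end{abstract}

\section{Introduction}\label{sec:intro}

\subsection{Background and motivation}
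A quantum erasure channel delivers its $d$-dimensional input intact with
probability $1-p$, and otherwise tells the receiver that the input was
lost~\cite{BDS97}. Wilde~\cite[Theorem~4.1]{Wil26a} recently found the best
probability of conveying one of $M$ equiprobable messages in $n$ uses of this
channel, when the receiver Bob may send unlimited classical feedback to the
sender Alice and they start without entanglement. It is
\begin{equation}
 \succp^{*,\fb}(n,M)=\E\!\left[\min\!\left\{1,\frac{d^K}{M}\right\}\right],
 \qquad K\sim\operatorname{Binomial}(n,1-p).
 \label{eq:intro}
\end{equation}

The substance of this formula is that each delivered system multiplies the
success probability by at most $d$. For classical symbols there is a familiar
reason. Bob can guess the first symbol instead of receiving it, and he is
right with probability $1/d$. For quantum systems the obstacle is that the
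first system may be entangled with Alice's memory. A maximally entangled
state is bounded by $d^2$ times the product of its marginals, and by no
smaller multiple, so replacing the system by independent noise appears to
cost $d^2$. We show that the guessing argument does work with the factor $d$,
provided that Alice's memory is replaced too, by a state matched to the guess.

\subsection{Summary of results}
Theorem~\ref{thm:main} is the full statement of~\cite[Theorem~4.1]{Wil26a},
in the same model. Our contribution is the proof of its converse. Write a
pure state of Alice's memory $A$ and her first input $Q$ as
$\ket\psi=\sum_{x=0}^{d-1}c_x\ket{a_x}_A\ket x_Q$, with unit vectors
$\ket{a_x}$. Then
\begin{equation}
 \proj\psi\leq\sum_{x=0}^{d-1}\proj{a_x}_A\otimes\proj x_Q,
 \label{eq:intro-projector}
\end{equation}
because the right side is the projector onto a subspace containing
$\ket\psi$. In each of the $d$ terms, the parties are unentangled and Bob
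knows nothing about the message. Each term is thus a legitimate starting
state for a protocol with one fewer transmission, and we can apply induction.
Lemma~\ref{lem:bound} carries this out.

\subsection{Relation to prior work}
To our knowledge, the only earlier proof of~\eqref{eq:intro} is the one
in~\cite{Wil26a}. Its main step, Lemma~3.1 there, rewrites the whole
protocol. For every message and every complete feedback transcript, it builds
an auxiliary state by running Alice's encoders without Bob. It assembles
Bob's instruments into one measurement and checks completeness backward
through their tree of outcomes. It then reorders the two parties' operations
to show that these states and this measurement reproduce the true
probabilities, after which a dimension count applies. Our proof needs none of
the auxiliary states, the global measurement, or the reordering identity. It
uses one purification and~\eqref{eq:intro-projector}, and everything after
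the first round enters only as a positive linear functional.

We keep three elementary ingredients from~\cite{Wil26a}: fixing the erasure
pattern, sending the least significant digit first, and shifting the message
by a random seed. The rule of repeating a symbol until it arrives is
classical~\cite[Theorem~7]{PPV11}. We replace the randomized decoder
of~\cite{Wil26a} by one that sets all missing digits to zero. This small
change removes the count of residue classes.

The dimension bound without feedback is due to Nayak~\cite{Nay99}. Interactive
versions appear in~\cite[Theorem~1.1]{NS02} and~\cite[Theorem~1]{LC18}. They
allow quantum communication from Bob, and accordingly they either charge for
that communication or lose a factor $d^2$ per forward system. With classical
feedback, the asymptotic capacity of the erasure channel was found
in~\cite{DQSW19} by means of an entropic potential, and the strong converse
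was proved in~\cite{DKQSW23} with measures based on partial transposition.
A potential built from entanglement of formation is developed
in~\cite{Wil26b}. We use none of these results.

Our method borrows from communication complexity. Expanding a transmitted
system in a fixed basis is the first step of the Yao--Kremer
decomposition~\cite{Yao93,Kre95}. Removing the first message and inducting is
the pattern of round elimination~\cite{MNSW98,KNTZ07}. Replacing a one-way
quantum message by the maximally mixed state is also standard;
see~\cite{Aar05}. Nor is~\eqref{eq:intro-projector} new as an inequality. In
the Schmidt basis, it bounds the max-relative entropy of
entanglement~\cite{Dat09} of a pure state by the logarithm of its Schmidt
rank. What matters here is that it holds in every orthonormal basis of $Q$,
so that one basis serves all messages.

\subsection{Organization of the paper}
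Section~\ref{sec:model} describes the model. Section~\ref{sec:bound} proves
the bound for a fixed erasure pattern, and Section~\ref{sec:exact} deduces
the theorem. Section~\ref{sec:conclusion} closes with a question.

\section{Notation and communication model}\label{sec:model}
As in~\cite{Wil26a}, memories and feedback alphabets are finite but may have
any size. We write $[n]\coloneqq\{1,\ldots,n\}$ and
$(t)_+\coloneqq\max\{t,0\}$. An instrument is a family of completely positive
maps, one for each outcome, with a trace-preserving sum.

\subsection{Codes, feedback, and error}
The erasure channel with input basis $\ket0,\ldots,\ket{d-1}$ is
\begin{equation}
 \cE^p(X)\coloneqq(1-p)X+p\Tr[X]\proj e,
 \label{eq:channel}
\end{equation}
where the flag $\ket e$ is orthogonal to the input space.

Alice is given a message $m\in[M]$. A \emph{protocol} with $n\geq0$ rounds
starts from a product state $\alpha^m\otimes\beta$, in which Bob's factor
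$\beta$ does not depend on $m$. Round $i$ has three steps.
\begin{enumerate}
\item Bob applies an instrument to everything he holds and sends the outcome
$f_i$ to Alice.
\item Alice applies a quantum channel, which may depend on $m$, to her
memory. It produces a new memory and a $d$-dimensional input system.
\item The input passes through $\cE^p$, and Bob adds the output to his memory.
\end{enumerate}
After round $n$, Bob measures his memory to obtain a guess
$\widehat m\in[M]$. Every local operation may depend on all feedback sent
before it.

This is the model of~\cite[Section~2.2]{Wil26a}. The outcome $f_1$ precedes
all transmissions and is the \emph{initial seed}. A shared separable state
that is independent of $m$ needs no separate treatment, since Bob can sample
a term of a product decomposition and announce it in $f_1$.

The success probability $\succp$ is the probability that $\widehat m=m$ for
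uniform $m$. Its supremum over $n$-round protocols is $\succp^{*,\fb}(n,M)$.
The average error is $1-\succp$, and the maximum error is
$\max_m\Pr(\widehat m\neq m\mid m)$.

\subsection{Erasure patterns}
For $S\subseteq[n]$, let $P_S$ be the success probability of a given protocol
when the $i$th use of $\cE^p$ is replaced by the identity channel for
$i\in S$, and by $X\mapsto\Tr[X]\proj e$ for $i\notin S$. Outcome
probabilities are linear in each channel use, so expanding~\eqref{eq:channel}
in every round gives
\begin{equation}
 \succp=\sum_{S\subseteq[n]}w_SP_S,
 \qquad w_S\coloneqq(1-p)^{|S|}p^{n-|S|}.
 \label{eq:patterns}
\end{equation}

\section{A dimension bound by removing the first transmission}\label{sec:bound}
We show that an erased first transmission can be removed for free, and a
delivered one at the cost of a factor $d$.

\begin{lemma}[Dimension bound for a fixed pattern]\label{lem:bound}
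Every $n$-round protocol of Section~\ref{sec:model} satisfies
$P_S\leq d^{|S|}/M$ for every $S\subseteq[n]$.
\end{lemma}

\begin{proof}
We use induction on $n$. If $n=0$, the guess is independent of $m$, so
$P_\emptyset=1/M$.

Let $n\geq1$. Bob's first instrument acts on $\beta$ alone, so neither the
probability of $f_1$ nor his resulting state $\beta'$ depends on $m$. It
therefore suffices to prove the bound for each fixed $f_1$. Alice next
prepares a state of her memory $A$ and the input $Q$, in product with
$\beta'$. We may take it to be a pure state $\psi^m=\proj{\psi^m}$, by adding
to $A$ a purifying system that she never touches.

Let $L_m(\omega)$ be the probability of the guess $m$ when rounds
$2,\ldots,n$ and the final measurement are run on a joint state $\omega$,
with message $m$ and the erasures prescribed by $S$. These steps consist of
completely positive maps, so $L_m$ is a positive linear functional. The
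induction hypothesis says that
\begin{equation}
 \frac1M\sum_mL_m(\rho^m\otimes\sigma)\leq\frac{d^{|S\setminus\{1\}|}}{M}
 \label{eq:hypothesis}
\end{equation}
for all states $\rho^1,\ldots,\rho^M$ on Alice's side and every state
$\sigma$ on Bob's side.

If $1\notin S$, the state after the first round is
$\Tr_Q[\psi^m]\otimes(\proj e\otimes\beta')$, and~\eqref{eq:hypothesis} is the
required bound.

If $1\in S$, write
$\ket{\psi^m}=\sum_{x=0}^{d-1}c_x^m\ket{a_x^m}_A\ket x_Q$ with unit vectors
$\ket{a_x^m}$, chosen arbitrarily when $c_x^m=0$. The $d$ vectors
$\ket{a_x^m}\ket x$ are orthonormal because the $\ket x$ are, and their span
contains the unit vector $\ket{\psi^m}$. Hence
\begin{equation}
 \psi^m\leq\sum_{x=0}^{d-1}\proj{a_x^m}\otimes\proj x.
 \label{eq:projector}
\end{equation}
Positivity of $L_m$, followed by~\eqref{eq:hypothesis} with
$\sigma=\proj x\otimes\beta'$ for each $x$, now gives
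\[
 P_S=\frac1M\sum_mL_m(\psi^m\otimes\beta')
 \leq\sum_{x=0}^{d-1}\frac1M\sum_m
 L_m\big(\proj{a_x^m}\otimes\proj x\otimes\beta'\big)
 \leq d\cdot\frac{d^{|S|-1}}{M}.\qedhere
\]
\end{proof}

\begin{remark}[Where the assumptions enter]
The absence of initial entanglement and the classical nature of the feedback
ensure that the parties hold a product state once $f_1$ is fixed. The actual
protocol may be entangled in all later rounds. The induction never has to
analyze feedback on an entangled state, because~\eqref{eq:projector} restores
product states before Bob acts again.

For example, suppose Alice sends half of $d^{-1/2}\sum_x\ket x\ket x$ and
then uses the other half for dense coding~\cite{BW92} of $M=d^2$ messages. If
the second round starts from $\ket x\ket x$ instead, Bob learns the shift but
not the phase, and he succeeds with probability $1/d$. The $d$ terms add up
to one, so the last display of the proof holds with equality.
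\end{remark}

\section{Exact performance with classical feedback}\label{sec:exact}
It remains to average Lemma~\ref{lem:bound} over the erasure patterns and to
give one protocol that is optimal for all of them.

\subsection{Averaging over the erasure patterns}
Let $b_k\coloneqq\binom nk(1-p)^kp^{n-k}$ be the total weight of the patterns
of size $k$.

\begin{theorem}[{Wilde~\cite[Theorem~4.1]{Wil26a}}]\label{thm:main}
Let $n\geq1$, $d\geq2$, and $M\geq1$ be integers, and let $p\in[0,1]$. In the
model of Section~\ref{sec:model},
\begin{equation}
 \succp^{*,\fb}(n,M)=\sum_{k=0}^nb_k\min\!\left\{1,\frac{d^k}{M}\right\}.
 \label{eq:main}
\end{equation}
This value is attained with computational-basis inputs and with no feedback
other than erasure acknowledgments. When the initial seed is allowed, the
least maximum error and the least average error both equal
\begin{equation}
 \sum_{k=0}^nb_k\left(1-\frac{d^k}{M}\right)_+.
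 \label{eq:error}
\end{equation}
\end{theorem}

\begin{proof}[Proof of the converse]
Since $P_S$ is a probability, Lemma~\ref{lem:bound} gives
$P_S\leq\min\{1,d^{|S|}/M\}$. By~\eqref{eq:patterns}, $\succp$ is at most the
right side of~\eqref{eq:main}. The average error, and hence also the maximum
error, is therefore at least~\eqref{eq:error}.
\end{proof}

\subsection{A matching protocol}
We use the encoder of~\cite{Wil26a} with a deterministic decoder.

\begin{proof}[Proof of achievability in Theorem~\ref{thm:main}]
To convey an integer $\ell\in\{0,\ldots,M-1\}$, Alice expands it as
$\ell=\sum_{j\geq0}\ell_jd^j$ in base $d$. In each round she sends
$\ket{\ell_j}$, where $j$ is the number of her earlier transmissions that
arrived. Bob measures each output in the basis
$\ket0,\ldots,\ket{d-1},\ket e$ and reports whether it was erased. On a
pattern $S$ of size $k$ he obtains $\ell_0,\ldots,\ell_{k-1}$, and he outputs
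$\widehat\ell\coloneqq\sum_{j<k}\ell_jd^j$. Then $0\leq\widehat\ell\leq\ell$,
and $\widehat\ell=\ell$ exactly when $\ell<d^k$. For uniform $\ell$, this
event has probability $\min\{1,d^k/M\}$. Taking $\ell=m-1$ and
$\widehat m=\widehat\ell+1$, and averaging by~\eqref{eq:patterns},
proves~\eqref{eq:main}.

For maximum error, Bob first sends a uniform seed $R\in\{0,\ldots,M-1\}$.
Alice takes $\ell=(m+R)\bmod M$, and Bob outputs the $\widehat m\in[M]$ that
is congruent to $\widehat\ell-R$ modulo $M$. Now $\ell$ is uniform for each
fixed $m$, so every message has error probability~\eqref{eq:error}.
\end{proof}

\begin{remark}[Correlated erasures]
Both halves of the proof treat each $S$ separately. If the pattern is drawn
from any distribution $(w_S)_S$, independently of the message and of the
parties' operations, the optimum is thus $\sum_Sw_S\min\{1,d^{|S|}/M\}$. This
recovers~\cite[Corollary~4.3]{Wil26a}.
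\end{remark}

\section{Conclusion}\label{sec:conclusion}

\subsection{Summary of results}
With classical feedback and no initial entanglement, the first delivered
$d$-dimensional system can be traded for $d$ product starting states, none of
which tells Bob anything about the message. Repeating this trade gives the
bound $d^k/M$ for $k$ delivered systems. Wilde's formula follows by averaging
over the erasures and sending the digits of the message in order.

\subsection{Directions for future research}
The induction needs only that the state after the first use be dominated by a
weighted sum of legitimate starting states, with weights that do not depend
on the message. It would be interesting to find the smallest total weight for
other channels, such as the amplitude damping channel, and to compare the
resulting converses with those of~\cite{DKQSW23,Wil26b}.

\section*{Statement on AI-assisted preparation}
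This paper was written by Claude, an AI system made by Anthropic. It has not
been independently refereed.

\end{document}
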